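# The beta kernel quantile estimator under right censoring with regular tails: a sharp normality criterion for all levels and bandwidths

Claude

*Autonomous unpublished manuscript*

---

The known Bahadur-type expansion of the beta kernel quantile estimator under right censoring concerns a fixed interior level. Here the level $p_n\in[0,1]$ and the bandwidth $b_n>0$ are arbitrary. The quantile function is assumed to be smooth and to satisfy von Mises conditions at both ends, with upper tail index $\gamma\ge0$. The censoring survival function is assumed to be positive and regularly varying with index $\theta$ on the quantile scale. The estimator is then asymptotically normal if and only if an effective sample size diverges and $\liminf(1-p_n)/b_n\ge\gamma+(\theta-1)/2$. In that case it has a Bahadur representation about a smoothed quantile. When the effective sample size diverges and $(1-p_n)/b_n$ converges to a point below the threshold, a non-normal limit is identified. At a fixed level, without the tail assumptions, we find the exact condition under which the known expansion holds for all vanishing bandwidths.

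---

KEY WORDS: Bahadur representation; Beta kernel; Boundary; Censoring; L-statistic; Regular variation

## 1 INTRODUCTION

Let $T_1,\dots,T_n$ be iid nonnegative lifetimes with continuous distribution function $F$ and quantile function $Q$, censored on the right by independent times with distribution function $H$. Let $\hat F_n$ be the product-limit (PL) estimator and $\hat Q_n$ its quantile function. Following the beta kernel method of Chen (1999), Park (2006) proposed
$$\mathrm{BQ}_n(p)=\int_0^1\hat Q_n(t)K_n(t)\,dt,$$
where $K_n$ is the beta density with parameters $\alpha_n=p/b_n+1$ and $\beta_n=(1-p)/b_n+1$. Put $p_0=1\wedge\inf\{t:H(Q(t))=1\}$. Park's main theorem takes a fixed $p\in(0,p_0)$, an $F$ that is twice differentiable with positive derivative at $Q(p)$, and $b_n\to0$. With its error terms read in probability, it states that
$$\mathrm{BQ}_n(p)-Q(p)=-Q'(p)\{\hat F_n(Q(p))-p\}+b_n(1-2p)Q'(p)+\tfrac12b_np(1-p)Q''(p)+o_p(b_n+n^{-1/2}).\tag{1}$$
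This says nothing about the boundaries, for which the beta kernel was introduced.

Other results for censored quantiles also keep the level away from the upper end. Cheng (1984) and Aly *et al.* (1985) treated the PL quantile, and Padgett (1986), Lio *et al.* (1986) and Xiang (1995) treated its symmetric kernel versions. For the PL estimator itself, Gill (1983) and Csörgő (1996) obtained approximations reaching into the tail. Stute (1995) and Bladt and Rodionov (2023) proved normality of linear PL integrals and their tail versions under finite-variance conditions. Necir *et al.* (2026) used weights and truncation to retain normality of tail index estimators under strong censoring. The closest necessary and sufficient conditions concern uncensored L-statistics: Hecker (1976) for uniform samples, and Mason and Shorack (1992) for a fixed regularly varying score function. Barczyk *et al.* (2011) gave non-normal limits, again without censoring. None of these covers $\mathrm{BQ}_n$ near the boundary, where it is a nonlinear functional of $\hat F_n$ with weights that change with $n$.

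In this paper, under the tail conditions (A1) and (A2) below, we determine exactly which sequences $(p_n,b_n)$ make $\mathrm{BQ}_n(p_n)$ asymptotically normal, and we prove a Bahadur representation for all of them (Theorem 1). This extends (1) to levels tending to 0 or 1 (Corollary 2). It also shows that, with heavy tails or heavy censoring, there is a layer of width proportional to $b_n$ below $p=1$ in which the largest observations dominate. Theorem 3 gives the limit there. Theorem 4 returns to fixed levels without (A1) and (A2), and shows that (1) needs an extra hypothesis, which we identify.

The proofs use the martingale method of Gill (1980). The separation of central and extreme terms follows the ideas of Csörgő *et al.* (1988) and Mason and Shorack (1992). Limits of censored and uncensored extremes were studied by Maller and Resnick (2020).

## 2 THE PRODUCT-LIMIT QUANTILE ESTIMATOR

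In this section, we linearize $\hat Q_n$ over its whole range and study its weighted averages. We observe $X_i=\min(T_i,U_i)$ and $\Delta_i=1(T_i\le U_i)$, where the $U_i\ge0$ are the censoring times. As in Park (2006), $\hat S_n=1-\hat F_n$ is set to zero from the largest observation $X_{(n)}$ on, and $\hat Q_n(t)=\inf\{x:\hat F_n(x)\ge t\}$. Thus $\hat Q_n(t)$ is an uncensored observation or $X_{(n)}$. Write $\bar H(t)=P(U\ge Q(t))$. Except in Theorem 4, we assume the following.

**(A1)** $Q$ is twice continuously differentiable on $(0,1)$ with $Q'>0$. For some finite $\rho,\gamma\ge0$, $tQ''(t)/Q'(t)\to\rho-1$ as $t\downarrow0$ and $(1-t)Q''(t)/Q'(t)\to1+\gamma$ as $t\uparrow1$.

**(A2)** $s\mapsto\bar H(1-s)$ is positive on $(0,1)$ and regularly varying at $0$ with index $\theta\in[0,\infty)$.

Weibull, lognormal and Pareto lifetimes satisfy (A1). Condition (A2) holds, for example, when $1-H=(1-F)^\theta$, and it implies $p_0=1$.

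We work on the logit scale. Put
$$t(z)=\frac{e^z}{1+e^z},\quad\lambda(z)=\log(1+e^z),\quad\varphi=Q\circ t,\quad g=\varphi',$$
$$y(z)=P(X\ge\varphi(z))=\{1-t(z)\}\bar H(t(z)),\qquad N(z)=nt(z)y(z).$$
Note that $\lambda'=t$. Let $z_-=-\log n$, $z_+=\sup\{z:ny(z)\ge1\}$, $I=[z_-,z_+]$ and $I_R=[z_-+R,z_+-R]$. Let $\bar z$ be the point of $I$ nearest to $z$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $R$, while $C_R$ may depend on $R$. How large $n$ must be may depend on $R$.

By (A1), $g'/g$ is continuous, with limits $\rho$ at $-\infty$ and $\gamma$ at $+\infty$. By (A2), $y(z+u)/y(z)\to e^{-(1+\theta)u}$ as $z\to\infty$, locally uniformly in $u$. Hence $z_+\to\infty$, $ny(z_+)\to1$, and for some $\kappa$,
$$\chi(z+u)\le C\chi(z)e^{\kappa|u|}\qquad(z,u\in\mathbb R;\ \chi=g,t,y,N).\tag{2}$$
We also use Potter's bounds (Bingham *et al.*, 1987, Theorem 1.5.6) in the following form, for $\varepsilon>0$ and $u\ge0$.

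- For $z$ bounded below, $g(z+u)/g(z)$ and $y(z)/y(z+u)$ are within a factor $Ce^{\varepsilon u}$ of $e^{\gamma u}$ and $e^{(1+\theta)u}$, respectively.
- For $z$ bounded above, $g(z-u)\le Cg(z)e^{\varepsilon u}$. For every $z$, $N(z-u)\ge N(z)e^{-u}$.

Since $ye^\lambda$ is nonincreasing,
$$\int_{-\infty}^zy^{-j}d\lambda\le t(z)y(z)^{-j}\quad(j=1,2),\qquad \frac1{N(z)}\le C(e^{z_--z}+e^{z-z_+})\quad(z\in I).\tag{3}$$
Together with (2), this shows that $N(z_n)\to\infty$ if and only if $z_n-z_-\to\infty$ and $z_+-z_n\to\infty$.

Let $Y(z)=\#\{i:X_i\ge\varphi(z)\}$ and $J(z)=\#\{i:X_i\le\varphi(z),\Delta_i=1\}$. Then $M=J-\int Y\,d\lambda$ is the usual martingale, and it is a sum of $n$ iid martingales $M_i$. Define
$$W(z)=\int_{-\infty}^z\frac{dM}{ny},\qquad D(z)=\frac{W(z)}{t(z)},\qquad\hat Z(z)=\varphi^{-1}\{\hat Q_n(t(z))\}.$$
By (3), $ED(z)^2\le1/N(z)$.

**Lemma 1.** *For all sufficiently large $R$ and $n$ there is an event $\mathcal G_R$ with $P(\mathcal G_R^c)\le Ce^{-R}$ on which $|\hat Z(z)-z|\le1/2$ for $z\in I_R$, and $z_--R\le\hat Z(z)\le z_++R$ for all $z$. Moreover,*
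$$E\big[|\varphi(\hat Z(z))-\varphi(\bar z)+g(z)D(z)1_I(z)|;\mathcal G_R\big]\le\begin{cases}Cg(z)N(z)^{-3/4},&z\in I_R,\\ C_R\,g(\bar z),&z\notin I_R.\end{cases}\tag{4}$$

*Proof.* Put $\tau=\varphi^{-1}(X_{(n)})$ and $\hat\Lambda=-\log\hat S_n\circ\varphi$. Before $\tau$ we have $Y\ge2$ at each jump of $J$, and $0\le-\log(1-x)-x\le x^2$ for $0\le x\le1/2$. So on $(-\infty,\tau)$,
$$|\hat\Lambda-\lambda-W|\le|r_1|+r_2,\qquad r_1=\int1(Y>0)\Big(\frac1Y-\frac1{ny}\Big)dM,\quad r_2=\int\frac{dJ}{Y^2}.\tag{5}$$
For a binomial $Y$ with mean $m\ge1$, we have $E(Y^{-2};Y>0)\le6E\{(Y+1)(Y+2)\}^{-1}\le6/m^2$ and $E(Y-m)^4\le4m^2$. Therefore $E\{(Y-m)^2/Y;Y>0\}\le5$ and $E(1/Y;Y>0)\le3/m$. By (3), on $(-\infty,z_+]$,
$$EW^2\le t/(ny),\qquad Er_1^2\le5t/(ny)^2,\qquad Er_2\le3t/(ny).\tag{6}$$

For $z\in I_1$, write $N=N(z)$ and take suprema over $|v-z|\le1$ in
$$\Omega_z=\sup\frac{|W(v)|}{t(z)},\quad P_z=\sup\frac{|r_1(v)|+r_2(v)}{t(z)},\quad\Xi_z=\sup\frac{|W(v)-W(z)|}{t(z)(N^{-1/2}+|v-z|)}.$$
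Doob's inequality, (2) and (6) give $E\Omega_z^2+EP_z\le C/N$. Doob's inequality also gives
$$E\sup_{|v-z|\le h}|W(v)-W(z)|^2\le Ch\,t(z)^2/N\qquad(h\le1).$$
Summing over the shells determined by $h=1\wedge2^jN^{-1/2}$ yields $E\Xi_z^2\le CN^{-1/2}$.

Let $\mathcal G_R$ be the event that
$$z_+-R+1<\tau\le z_++R,\qquad\min_iT_i\ge\varphi(z_--R),\qquad\Omega_z+P_z\le1/6\ \text{ for all }z\in I_R.$$
The first two requirements fail with probability at most
$$\exp\{-ny(z_+-R+2)\}+ny(z_++R)+nt(z_--R)\le Ce^{-R}.$$
For the third, cover $I_R$ by unit intervals and use Markov's inequality at their endpoints. By (3), the resulting sum of terms $C/N$ is at most $Ce^{-R}$.

Work on $\mathcal G_R$, where clearly $z_--R\le\hat Z\le z_++R$. Let $z\in I_R$ and $\delta=\hat Z(z)-z$. We have $\hat Z(z)=\inf\{v:\hat\Lambda(v)\ge\lambda(z)\}$, and $|\lambda(v)-\lambda(z)|\ge e^{-1}t(z)|v-z|$ for $|v-z|\le1$. Hence (5) gives $|\delta|\le e(\Omega_z+P_z)\le1/2$. In particular $\delta^2\le C(\Omega_z^2+P_z)$, so $E(\delta^2;\mathcal G_R)\le C/N$.

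Now insert (5) in $\hat\Lambda(\hat Z(z)-)\le\lambda(z)\le\hat\Lambda(\hat Z(z))$, and expand $\lambda$ using $0\le\lambda''\le t$. This gives
$$|\delta+D(z)|\le\Xi_z(N^{-1/2}+|\delta|)+P_z+C\delta^2.$$
By the Cauchy–Schwarz inequality, the right side has expectation at most $CN^{-3/4}$ on $\mathcal G_R$. Since $|\varphi(z+\delta)-\varphi(z)-g(z)\delta|\le Cg(z)\delta^2$, the first case of (4) follows.

If $z\notin I_R$, monotonicity places $\hat Z(z)$ within $2R+1$ of $\bar z$. The second case then follows from (2) and the bound $E|D|\le C$ on $I$. □

Let $\nu=\nu_n$ be any probability measure on $\mathbb R$. Let $Z$ have law $\nu$, and write $E_\nu$ for integration over $Z$ alone. Define
$$\Theta_n=E_\nu\hat Q_n(t(Z)),\qquad\mu_n=E_\nu\varphi(\bar Z),\qquad L_n=-\int_IgD\,d\nu,\qquad\sigma_n^2=\operatorname{Var}L_n,$$
$$e_+(R)=g(z_+)\nu(Z>z_+-R),\qquad e_-(R)=g(z_-)\nu(Z<z_-+R),\qquad d_n=\sigma_n+e_+(0)+e_-(0).$$
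We call a statistic *asymptotically normal* if some deterministic centering and scaling make it converge to the standard normal law.

**Lemma 2.**

*(i) $\Theta_n-\mu_n-L_n=O_p(E_\nu\{g(\bar Z)N(\bar Z)^{-3/4}\})$ and $\Theta_n-\mu_n=O_p(d_n)$.*

*(ii) If $e_+(R)+e_-(R)=o(\sigma_n)$ for every $R$, then $\Theta_n-\mu_n=L_n+o_p(\sigma_n)$ and $L_n/\sigma_n$ converges to the standard normal law.*

*(iii) If $e_+(R_1)\ge cd_n$ along a subsequence for some $R_1$, then every limit law of $(\Theta_n-\mu_n)/d_n$ along it is nondegenerate and non-normal. Consequently $\Theta_n$ is not asymptotically normal.*

*Proof.* Put
$$A(v)=\int_{I\cap[v,\infty)}\frac gt\,d\nu,\qquad\psi=\frac A{ny},\qquad a(w)=\int_{I\cap[w,w+1)}gN^{-1/2}d\nu.$$
By Fubini's theorem, $L_n=-\int\psi\,dM$, and so $\sigma_n^2=\int\psi^2ny\,d\lambda=\int A^2t^2N^{-1}dv$. For $v\in[w-1,w)$, (2) gives $A(v)t(v)N(v)^{-1/2}\ge ca(w)$. Hence, for every $w$,
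$$\sum_{j\in\mathbb Z}a(w+j)^2\le C\sigma_n^2.\tag{7}$$
This implies $e_\pm(R)\le C_Rd_n$. With (3) and the Cauchy–Schwarz inequality, it also implies $\int_{I_R}gN^{-3/4}d\nu\le Ce^{-R/4}\sigma_n$. Integrating (4) with respect to $\nu$ gives the first claim of (i), and also
$$E\big(|\Theta_n-\mu_n-L_n|;\mathcal G_R\big)\le Ce^{-R/4}\sigma_n+C_R\{e_+(R)+e_-(R)\}.$$
The second claim of (i) and the representation in (ii) follow.

For the normal limit in (ii), note that $e^zy(z)/t(z)$ is nonincreasing. Therefore
$$\psi(v)\le CN(v)^{-1/2}\sum_{j\ge0}e^{-j/2}a(v+j),$$
which is at most $Ce^{-R/2}\sigma_n$ on $I_R$. To the right of $I_R$ we have $\psi\le C_Re_+(R)$. To the left we have $\psi\le\psi(z_-+R)+C_Re_-(R)$. Thus $\sup\psi=o(\sigma_n)$. Each $M_i$ has at most one jump, so the Burkholder–Davis–Gundy inequality gives
$$\sum_{i=1}^nE\Big(\int\psi\,dM_i\Big)^4\le C\int\psi^4ny\,d\lambda=o(\sigma_n^4).$$
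Lyapunov's theorem applies.

For (iii), fix a large $R\ge R_1$ and put $w=z_+-R-1$. Let $\mathcal F$ record which observations are at most $\varphi(w)$, together with their values and indicators. The quantities
$$\Theta'=E_\nu\min\{\hat Q_n(t(Z)),\varphi(w)\},\quad\omega=\nu\{\hat Q_n(t(Z))>\varphi(w)\},\quad Y'=\#\{i:X_i>\varphi(w)\}$$
are $\mathcal F$-measurable, and $EY'\le C_R$. On $\mathcal G_R$ we have
$$g(z_+)\omega\ge e_+(R)\ge cd_n,\qquad0\le\Theta_n-\Theta'\le C_Re_+(R+2)\le C_Rd_n.$$
By (i), there is an $m$ for which the event
$$\{Y'\le m,\ \Theta'\ge\mu_n-md_n,\ g(z_+)\omega\ge cd_n\}\in\mathcal F$$
has probability at least $1/2$ for large $n$ in the subsequence.

Fix $x>0$. On this event, conditionally on $\mathcal F$, the $Y'$ remaining observations all exceed $\varphi(z_++x)$ with probability at least $e^{-m(1+\theta)(x+R+1)}+o(1)$. When they do,
$$\Theta_n\ge\Theta'+\omega\{\varphi(z_++x)-\varphi(w)\}.$$
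The difference in braces, divided by $g(z_+)$, tends to $\int_{-R-1}^xe^{\gamma u}du>x$. Hence any limit $\zeta$ satisfies
$$P(\zeta\ge cx-m)\ge\tfrac12e^{-m(1+\theta)(x+R+1)}\qquad(x>0),$$
so $\zeta$ is neither degenerate nor normal. Such limits exist by (i), and the convergence of types theorem gives the last assertion. □

## 3 SMOOTH QUANTILE ESTIMATORS BASED ON BETA KERNELS

In this section, $B$ has density $K_n$ at level $p=p_n$, and $\nu$ is the law of $Z=\log\{B/(1-B)\}$. Then $\Theta_n=\mathrm{BQ}_n(p_n)$. The density $k$ of $Z$ is proportional to $t^{\alpha_n}(1-t)^{\beta_n}$ and has its mode at $z_0=\log(\alpha_n/\beta_n)$. Define
$$\pi_n=t(z_0)=\frac{p_n+b_n}{1+2b_n},\qquad N_n=N(z_0)=n\pi_n(1-\pi_n)\bar H(\pi_n),\qquad\beta^*=\gamma+\frac{1+\theta}2.$$
We call $N_n$ the effective sample size. On the original scale, with $t_\pm=t(z_\pm)$,
$$\mu_n=\int_0^1Q(t_-\vee t\wedge t_+)K_n(t)\,dt,\qquad\sigma_n^2=\frac1n\int_0^{t_+}\Big\{\int_{u\vee t_-}^{t_+}(1-t)Q'(t)K_n(t)\,dt\Big\}^2\frac{du}{(1-u)^2\bar H(u)}.$$

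**Lemma 3.** *Let $m_n=\min(\alpha_n,\beta_n)$.*

*(a) For $r>0$, $\nu(|Z-z_0|>r)\le\exp\{-m_n(r/2)\tanh(r/4)\}$.*

*(b) $E_\nu e^{s(Z-z_0)_+}=O(1)$ if $s<\liminf\beta_n$, and $E_\nu e^{s(z_0-Z)_+}=O(1)$ if $s<\liminf\alpha_n$.*

*(c) If $N_n\to\infty$, then for each $R$, $-(\log k)'/\beta_n\to1$ uniformly on $[z_+-R,\infty)$ and $(\log k)'/\alpha_n\to1$ uniformly on $(-\infty,z_-+R]$.*

*Proof.* Direct differentiation gives
$$-(\log k)'(z)=\beta_n\Big(1-\frac{1+e^{z_0}}{1+e^z}\Big)=\frac{e^u-1}{\alpha_n^{-1}+\beta_n^{-1}e^u},\qquad u=z-z_0.\tag{8}$$
If $-(\log k)'\ge s$ on $[v,\infty)$, translation of the integral gives
$$\nu(Z>v+x)\le e^{-sx}\nu(Z>v)\qquad(x\ge0).\tag{9}$$
The modulus of (8) is at least $m_n\tanh(|u|/2)$. Using (9) with $v=z_0+r/2$, and its mirror image, proves (a). If $\beta_n\ge s'>s$ and $u>0$, then (8) is at least $(e^u-1)/(1+e^u/s')$, which tends to $s'$ as $u\to\infty$. With (9), this proves the first half of (b). The first expression in (8) proves the first half of (c), because $z_+-\max(z_0,0)\to\infty$. The second halves are symmetric. □

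**Theorem 1.** *Assume (A1) and (A2), and let $p_n\in[0,1]$ and $b_n>0$ be arbitrary. Then $\mathrm{BQ}_n(p_n)$ is asymptotically normal if and only if*
$$N_n\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{1-p_n}{b_n}\ge\gamma+\frac{\theta-1}2.\tag{10}$$
*When (10) holds,*
$$\mathrm{BQ}_n(p_n)=\mu_n+L_n+o_p(\sigma_n),$$
*and $L_n/\sigma_n$ converges to the standard normal law. If in addition $\liminf\beta_n>\beta^*+\eta(1+\theta)$ for some $\eta\in(0,1/4]$, the remainder is $O_p(\sigma_nN_n^{-\eta})$.*

*Proof.* The second condition in (10) says that $\liminf\beta_n\ge\beta^*$.

*Sufficiency.* We verify the hypothesis of Lemma 2(ii). Fix $R$ and an integer $i\ge1$, and put $w_i=z_+-R-i$. By Lemma 3(c) and (9),
$$e_+(R)\le g(z_+)e^{-i\beta^*+o(1)}\nu(Z>w_i)\le Cg(z_+)e^{-i\beta^*}\nu([w_i,w_i+1)).$$
Also $g(w_i)N(w_i)^{-1/2}/g(z_+)\to e^{-\beta^*(R+i)}$. Hence $e_+(R)\le C_Ra(w_i)$ for large $n$, with $C_R$ independent of $i$. Summing squares over $i\le j$ and using (7), we obtain $\limsup e_+(R)^2/\sigma_n^2\le C_R/j$ for every $j$. So $e_+(R)=o(\sigma_n)$, including in the critical case $\beta_n\to\beta^*$.

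At the lower end, put $w=z_-+R+i$. Since $\alpha_n\ge1$, the same argument gives $e_-(R)\le Cg(z_-)e^{-i}\nu([w-1,w))$. Here $g(w)/g(z_-)\to e^{\rho(R+i)}\ge1$ and $N(w)\le e^{R+i}$. Thus $\limsup e_-(R)/\sigma_n\le C_Re^{-i/2}$ for every $i$, as required.

*Rate.* Put $\chi=gN^{-1/2-\eta}$. By Lemma 2(i), the remainder is $O_p(E_\nu\chi(\bar Z))$. By (7) and Lemma 3(a), $\sigma_n\ge cg(z_0)N_n^{-1/2}$. It therefore suffices to show that $E_\nu\chi(\bar Z)=O(\chi(z_0))$.

We may pass to a subsequence on which $\alpha_n$ and $\beta_n$ converge in $[1,\infty]$. Note that $\bar Z$ lies between $z_0$ and $Z$. If $\beta_n\to\infty$, then (2) and Lemma 3(b) bound the contribution of $Z>z_0$. If $\beta_n$ is bounded, then $z_0$ is bounded below, and Potter's bounds give
$$\chi(z_0+u)\le C\chi(z_0)e^{\{\beta^*+\eta(1+\theta)+\varepsilon\}u}\qquad(u\ge0).$$
For small $\varepsilon$, Lemma 3(b) again applies. The contribution of $Z<z_0$ is treated likewise. When $\alpha_n$ is bounded, $z_0$ is bounded above and the exponent is $3/4+\varepsilon<1\le\alpha_n$.

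*Necessity.* If (10) fails, one of the following three cases holds along a subsequence. We use the bound $d_n\le CE_\nu\{g(\bar Z)N(\bar Z)^{-1/2}\}$, which follows from Minkowski's inequality.

*Case 1: $z_0\ge z_+-C_1$ for a constant $C_1>0$.* Then $\alpha_n\ge e^{z_0}\to\infty$. By (2) and Lemma 3(b), $d_n\le CE_\nu g(\bar Z)\le Cg(z_+)$. By Lemma 3(a), $e_+(C_1+2)\ge cg(z_+)$. Lemma 2(iii) applies.

*Case 2: $N_n\to\infty$ and $\beta_n\to\beta<\beta^*$.* Put $e_n=e_+(0)$ and $h=kgN^{-1/2}$. By Lemma 3(c), $e_n$ has exact order $g(z_+)k(z_+)$. We claim that, for some $\varepsilon\in(0,1/4]$,
$$h(z)\le Ce_ne^{-\varepsilon(z_+-z)}\qquad(z\le z_+).\tag{11}$$
For $z\ge0$, this follows from $k(z)\le k(z_+)e^{\beta_n(z_+-z)}$, Potter's bounds and $\beta<\beta^*$. For $z\le0$ we have $(\log k)'\ge1-(1+\beta_n)t$, so $k(z)\le Ck(0)e^z$. Potter's bounds then give $h(z)\le Ch(0)e^{z/4}$, which proves (11).

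By Lemma 3(c) and (11),
$$e_-(R)\le C_Rh(z_-+R)=o(e_n).\tag{12}$$
Therefore $d_n\le\int_Ih\,dz+e_n+e_-(0)\le Ce_n$, and Lemma 2(iii) applies.

*Case 3: $z_0\le z_-+C_1$.* Then $\beta_n\to\infty$, and (2), (4) and Lemma 3(b) give
$$E_\nu|\hat Q_n(t(Z))-\varphi(z_-)|=O_p(g(z_-)).\tag{13}$$
Let $\zeta$ be a subsequential limit of $\{\mathrm{BQ}_n(p_n)-\varphi(z_-)\}/g(z_-)$. By convergence of types, it suffices to show that $\zeta$ is nondegenerate and non-normal.

For $x>0$, no lifetime falls below $\varphi(z_-+x)$ with probability tending to $\exp(-e^x)$. Hence $P(\zeta\ge\int_0^xe^{\rho u}du)>0$, and $\zeta$ is unbounded above. If $\rho>0$, then $\{\varphi(z_-)-Q(0+)\}/g(z_-)\to1/\rho$. Thus $\zeta\ge-1/\rho$, and $\zeta$ is not normal.

Suppose that $\rho=0$. By Lemma 3(a), there is an integer $j$ with $P(B\le j/n)\ge c$. For $x\ge1$, consider the event that exactly $j$ observations are uncensored and at most $\varphi(z_--x)$. By the Poisson approximation, its limiting probability is at least $c'e^{-jx}$, with $c'>0$ independent of $x$. On this event, $\hat Q_n(t)\le\varphi(z_--x)$ for $t\le j/n$.

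Conditionally on this event, the other $n-j$ observations are an iid sample conditioned on an event of probability at least $1/2$. Their PL quantile function therefore satisfies (13), uniformly in $x$. It also dominates $\hat Q_n$ with probability tending to one, because adding the $j$ early failures leaves all later risk sets unchanged. Since $\{\varphi(z_-)-\varphi(z_--x)\}/g(z_-)\to x$, there is an $m$ such that
$$P(\zeta\le m-cx)\ge\tfrac12c'e^{-jx}\qquad(x\ge1).$$
Again $\zeta$ is not normal. □

The next result carries (1) to moving levels.

**Corollary 2.** *Assume (A1) and (A2). Let $p=p_n\in(0,1)$ satisfy $np(1-p)\bar H(p)\to\infty$, and let $b_n=o(p(1-p))$. Put*
$$s_n^2=\frac{(1-p)^2Q'(p)^2}n\int_0^p\frac{du}{(1-u)^2\bar H(u)}.$$
*Then (1) holds with remainder $o(b_nQ'(p))+o_p(s_n)$, and its first term divided by $s_n$ converges to the standard normal law.*

*Proof.* Let $z_p=\log\{p/(1-p)\}$ and $u=Z-z_p$, and evaluate $g,g',D,N$ at $z_p$. Here $m_n\to\infty$ and $z_0-z_p\to0$, so (10) holds. Since $Z$ is a difference of logarithms of independent gamma variables, the standard polygamma expansions give
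$$E_\nu u=\frac{b_n(1-2p)}{2p(1-p)}+O(m_n^{-2}),\quad E_\nu u^2=\frac{b_n}{p(1-p)}+O(m_n^{-2}),\quad E_\nu u^4=O(m_n^{-2}).$$
Every exponential moment of $|u|$ is bounded, by Lemma 3(b).

The function $g'/g$ is bounded and uniformly continuous. Taylor's formula and the Cauchy–Schwarz inequality therefore give
$$E_\nu\varphi(Z)=Q(p)+gE_\nu u+\tfrac12g'E_\nu u^2+o(g/m_n).$$
Replacing $Z$ by $\bar Z$ changes this by $O(ge^{-cm_n})$, by Lemma 3(a). Substituting $g=p(1-p)Q'$ and $g'=p(1-p)\{(1-2p)Q'+p(1-p)Q''\}$ gives the two bias terms of (1). Also $g/m_n=O(b_nQ'(p))$.

Next, $s_n^2=\operatorname{Var}(gD)$ has exact order $g^2/N$. By (2) and the martingale isometry,
$$\|(gD)(z_p+v)-(gD)(z_p)\|_2\le Cs_n|v|^{1/2}e^{C|v|}.$$
Since $\nu(I)\to1$, it follows that $\|L_n+gD\|_2=o(s_n)$, and hence $\sigma_n\sim s_n$. Finally, (5) and (6) give $Q'(p)\{\hat F_n(Q(p))-p\}=gD+O_p(g/N)$. Theorem 1 completes the proof. □

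We now identify the limit below the threshold. Let $u_1>u_2>\cdots$ be a Poisson process on $\mathbb R$ whose mean number of points above $u$ is $e^{-(1+\theta)u}$. Let $\delta_i$ be independent Bernoulli marks with mean $1/(1+\theta)$. For $u\ge-R$, put
$$S_R(u)=e^R\,1(u<u_1)\prod_{i:\,-R<u_i\le u}(1-1/i)^{\delta_i},\qquad\zeta_R=\int_{-R}^\infty\{S_R(u)^\beta-e^{-\beta u}1(u<0)\}e^{\gamma u}du.$$

**Theorem 3.** *Assume (A1) and (A2), $N_n\to\infty$ and $\beta_n\to\beta<\beta^*$. Then $\zeta_R$ converges in distribution, as $R\to\infty$, to a nondegenerate, non-normal variable $\zeta$, and*
$$\frac{\mathrm{BQ}_n(p_n)-\mu_n}{e_n}\xrightarrow{d}\zeta,\qquad e_n=t_+(1-t_+)Q'(t_+)\int_{t_+}^1K_n(t)\,dt.$$

*Proof.* This is Case 2 above, so the left side is tight. Call a term *negligible* if, for each $\varepsilon'>0$, the probability that its modulus exceeds $\varepsilon'$ vanishes on taking $\limsup_n$ and then $R\to\infty$. Put $w=z_+-R$ and write $\mathrm{BQ}_n(p_n)-\mu_n=\Sigma_1+\Sigma_2$, where
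$$\Sigma_1=E_\nu\{\varphi(\hat Z(Z)\wedge w)-\varphi(\bar Z\wedge w)\},$$
$$\Sigma_2=\int_w^\infty\big[\nu\{1-t(Z)<\hat S_n(\varphi(v))\}-\nu(\bar Z>v)\big]g(v)\,dv.$$
On $\mathcal G_{R-1}$, the integrand of $\Sigma_1$ vanishes for $Z\ge w+1$. By (4), (11) and (12),
$$E(|\Sigma_1|;\mathcal G_{R-1})\le\{Ce^{-\varepsilon R}+o(1)\}e_n.$$
So $\Sigma_1/e_n$ is negligible.

For fixed $u$, we have $nP(X>\varphi(z_++u))\to e^{-(1+\theta)u}$. By dominated convergence,
$$nP(X>\varphi(z_++u),\Delta=1)=\int_{z_++u}^\infty ny\,d\lambda\to\frac{e^{-(1+\theta)u}}{1+\theta}.$$
Hence the marked points $(\varphi^{-1}(X_i)-z_+,\Delta_i)$ above $-R$ converge in distribution to the marked Poisson points. Construct $S_{n,R}$ from them in the same way as $S_R$, and put
$$V_{n,R}=\int_{-R}^\infty S_{n,R}(u)^\beta e^{\gamma u}du,\qquad v_R=\int_{-R}^0e^{(\gamma-\beta)u}du.$$
The functional $V_{n,R}$ is continuous at configurations with distinct points. Thus $V_{n,R}-v_R\xrightarrow{d}\zeta_R$ as $n\to\infty$.

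Let $\eta_n=\hat S_n(\varphi(w))/\{1-t(w)\}$. The product form of $\hat S_n$ gives
$$\hat S_n(\varphi(z_++u))=(1-t_+)\,\eta_nS_{n,R}(u)\{1+o(1)\}$$
with probability tending to one. By Lemma 3(c), $\nu\{1-t(Z)<s(1-t_+)\}/\nu(Z>z_+)\to s^\beta$ locally uniformly in $s\ge0$. Since $\eta_n$ and $\tau-z_+$ are tight,
$$\Sigma_2/e_n=\eta_n^\beta V_{n,R}-v_R+o_p(1).$$
It follows that $\eta_n^\beta V_{n,R}-v_R$ is bounded in probability as $n\to\infty$, uniformly in large $R$.

By (5) and (6),
$$\limsup_nE(|\log\eta_n|;\tau>w)\le Ce^{-(1+\theta)R/2}.$$
On the other hand, $v_R\le Re^{(\beta-\gamma)_+R}$ and $(\beta-\gamma)_+<(1+\theta)/2$. Therefore $(1-\eta_n^{-\beta})\eta_n^\beta V_{n,R}$ is negligible.

We have shown that the Lévy distance between the laws of $\{\mathrm{BQ}_n(p_n)-\mu_n\}/e_n$ and $\zeta_R$ vanishes on taking $\limsup_n$ and then $R\to\infty$. Both families are therefore Cauchy and have the same limit. Since $e_n$ has exact order $d_n$, Lemma 2(iii) shows that this limit is nondegenerate and non-normal. □

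Finally, we drop (A1) and (A2) and return to the local hypotheses of Park (2006).

**Theorem 4.** *Let $F$ be continuous, let $p\in(0,p_0)$ be fixed, and let $F$ be twice differentiable at $Q(p)$ with $F'(Q(p))>0$. Then (1) holds for every sequence $b_n\to0$ if and only if $U$ is bounded or $ET^\varepsilon<\infty$ for some $\varepsilon>0$.*

*Proof.* We use two standard facts, valid for continuous $F$ and arbitrary $H$ (Gill, 1980; see also Breslow and Crowley, 1974).

- If $P(X>Q(p_1))>0$, then $\sqrt n\{\hat F_n(Q(t))-t\}$ converges weakly on $[0,p_1]$ to a continuous Gaussian process.
- For $m\ge1$, we have $\hat S_n\le m(1-F)$ everywhere with probability at least $1-1/m$.

Put $\epsilon_n(t)=F(\hat Q_n(t))-t$ and fix a small $\delta>0$. By the first fact and the inversion lemma of Vervaat (1972), $\sqrt n\,\epsilon_n$ is bounded in probability and asymptotically equicontinuous on $[p-\delta,p+\delta]$, and
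$$\epsilon_n(p)=-\{\hat F_n(Q(p))-p\}+o_p(n^{-1/2}).$$
With probability tending to one, $\hat Q_n(t)=Q(t+\epsilon_n(t))$ on this interval. Since $|Q'(t)-Q'(p)|\le C|t-p|$ near $p$, the mean value theorem gives
$$E_\nu\{\hat Q_n(B)-Q(B);|B-p|\le\delta\}=Q'(p)\epsilon_n(p)+o_p(n^{-1/2}).$$
The first, second and fourth moments of $B-p$ are $b_n(1-2p)+O(b_n^2)$, $b_np(1-p)+O(b_n^2)$ and $O(b_n^2)$. Also $P(|B-p|>\delta)=O(e^{-c/b_n})$ by Lemma 3(a); parts (a) and (b) of that lemma use neither (A1) nor (A2). Hence $E_\nu\{Q(B)-Q(p);|B-p|\le\delta\}$ equals the bias terms of (1) plus $o(b_n)$.

By the Cauchy–Schwarz inequality, (1) now follows once $E_\nu\hat Q_n(B)^2=O_p(1)$. This is clear if $U$ is bounded. If $ET^\varepsilon<\infty$, the second fact gives
$$\hat Q_n(t)\le Q(1-(1-t)/m)\le\{Cm/(1-t)\}^{1/\varepsilon}\qquad(0<t<1)$$
with probability at least $1-1/m$. All negative moments of $1-B$ are bounded for large $n$ by Lemma 3(b), so the required bound holds.

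Conversely, let $U$ be unbounded and let $ET^\varepsilon=\infty$ for all $\varepsilon>0$. We can choose $x_j\ge8^j$ with $1-F(x_j)\ge x_j^{-1/(2j+2)}$. By consistency, there are $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the event $\hat S_n(x_j)\ge\{1-F(x_j)\}/2$ has probability at least $1-1/j$. Take $b_n=1/j$ for $n_j\le n<n_{j+1}$. Since $\alpha_n\ge1$, we have $P(1-B<s)\ge s^{\beta_n}\ge s^{j+1}$ for $0\le s\le1$. On the above event,
$$\mathrm{BQ}_n(p)\ge x_j\hat S_n(x_j)^{j+1}\ge x_j^{1/2}2^{-j-1}\ge2^{j/2-1}.$$
Thus $\mathrm{BQ}_n(p)\to\infty$ in probability, and (1) fails. □

## 4 AN ILLUSTRATIVE EXAMPLE

We illustrate the criterion with $F(x)=1-e^{-x}$ and $H(x)=1-e^{-\theta x}$, $\theta>0$, for which $\gamma=0$ and $\rho=1$. For $b_n\to0$, Theorem 1 says that $\mathrm{BQ}_n(p_n)$ is asymptotically normal exactly when
$$n(p_n+b_n)\to\infty,\qquad n(1-p_n+b_n)^{1+\theta}\to\infty,\qquad\liminf\frac{1-p_n}{b_n}\ge\frac{\theta-1}2.$$

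The simulation model of Park (2006) has $\theta=1$, so $p=1$ lies exactly on the threshold. If $nb_n^2\to\infty$, the estimator is still normal there, with $1-t_+=n^{-1/2}$ and
$$\sigma_n^2=\frac1n\int_0^{t_+}\frac{\{t_+^{\alpha_n}-(u\vee t_-)^{\alpha_n}\}^2}{(1-u)^3}du\sim\frac{\log(nb_n^2)}{2nb_n^2}.$$
The logarithm comes from the range $n^{-1/2}\ll1-u\ll b_n$, where the integrand is asymptotic to $b_n^{-2}(1-u)^{-1}$.

Now take $\theta=3$ and $nb_n^4\to\infty$. The estimator is asymptotically normal at $p_n=1-b_n$. At $p_n=1-b_n/2$ it has the non-normal limit of Theorem 3 with $\beta=3/2$. The effective sample size has order $nb_n^4$ at both levels. Thus the failure at the second level comes from the weight that the kernel gives to the few largest observations.

## 5 CONCLUDING REMARKS

Under (A1) and (A2), condition (10) settles asymptotic normality of the beta kernel quantile estimator for every level and bandwidth. Every beta density with parameters at least one and sum greater than two is some $K_n$. The criterion therefore also covers the weights of Harrell and Davis (1982) in that range. It further shows that the non-normal layer disappears if $\beta_n$ is replaced by $\max(\beta_n,\beta^*)$, provided the effective sample size diverges. In Theorem 1 the centering is the smoothed quantile $\mu_n$, and Corollary 2 relates it to $Q(p_n)$ when $b_n=o(p_n(1-p_n))$.

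The sufficiency proof does not use the sign of $\gamma$, but we have proved necessity only for $\gamma\ge0$. Levels approaching a censoring limit $p_0<1$, and bandwidths chosen from the data, are not treated here.

## REFERENCES

- Aly, E.-E. A. A., Csörgő, M., and Horváth, L. (1985). Strong approximations of the quantile process of the product-limit estimator. *Journal of Multivariate Analysis*, **16**, 185–210.
- Barczyk, A., Janssen, A., and Pauly, M. (2011). The asymptotics of L-statistics for non i.i.d. variables with heavy tails. *Probability and Mathematical Statistics*, **31**, 285–299.
- Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press, Cambridge.
- Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.
- Breslow, N. and Crowley, J. (1974). A large sample study of the life table and product limit estimates under random censorship. *Annals of Statistics*, **2**, 437–453.
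- Chen, S. X. (1999). Beta kernel estimators for density functions. *Computational Statistics & Data Analysis*, **31**, 131–145.
- Cheng, K.-F. (1984). On almost sure representation for quantiles of the product limit estimator with applications. *Sankhya Series A*, **46**, 426–443.
- Csörgő, S. (1996). Universal Gaussian approximations under random censorship. *Annals of Statistics*, **24**, 2744–2778.
- Csörgő, S., Haeusler, E., and Mason, D. M. (1988). A probabilistic approach to the asymptotic distribution of sums of independent, identically distributed random variables. *Advances in Applied Mathematics*, **9**, 259–333.
- Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124, Amsterdam.
- Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Annals of Statistics*, **11**, 49–58.
- Harrell, F. E. and Davis, C. E. (1982). A new distribution-free quantile estimator. *Biometrika*, **69**, 635–640.
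- Hecker, H. (1976). A characterization of the asymptotic normality of linear combinations of order statistics from the uniform distribution. *Annals of Statistics*, **4**, 1244–1246.
- Lio, Y. L., Padgett, W. J., and Yu, K. F. (1986). On the asymptotic properties of a kernel type quantile estimator from censored samples. *Journal of Statistical Planning and Inference*, **14**, 169–177.
- Maller, R. A. and Resnick, S. I. (2020). Extremes of censored and uncensored lifetimes in survival data. arXiv:2002.11239.
- Mason, D. M. and Shorack, G. R. (1992). Necessary and sufficient conditions for asymptotic normality of L-statistics. *Annals of Probability*, **20**, 1779–1804.
- Necir, A., Guesmia, N. E., and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.
- Padgett, W. J. (1986). A kernel-type estimator of a quantile function from right-censored data. *Journal of the American Statistical Association*, **81**, 215–222.
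- Park, C. (2006). Smooth nonparametric estimation of a quantile function under right censoring using beta kernels. Manuscript.
- Stute, W. (1995). The central limit theorem under random censorship. *Annals of Statistics*, **23**, 422–439.
- Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **23**, 245–253.
- Xiang, X. (1995). Bahadur representation of the kernel quantile estimator under random censorship. *Journal of Multivariate Analysis*, **54**, 193–209.
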